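# The Quasi-Variational Inequality of Lakes and Rivers on Smooth and Polyhedral Landscapes

Claude

*Autonomous unpublished manuscript*

Let $w$ be the height of a landscape over a bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$. In Prigozhin's model, the surface $u$ of the water collecting on it solves an evolutionary quasi-variational inequality whose gradient bound is $0$ on $\{u>w\}$ and $|\nabla w|$ elsewhere. For $0<\alpha\le1$, we prove that a solution with measure-valued time derivative exists for every $w\in C^{d-1,\alpha}$, every $\Omega$ and every nonnegative rainfall of finite mass if and only if $\alpha=1$. Solutions also exist on piecewise affine and, more generally, locally Lipschitz semialgebraic landscapes, provided the bound is imposed along curves with the slope taken from Clarke's gradient. If the bound is imposed only almost everywhere, a piecewise affine landscape may admit no solution. The existence results also hold for a positive angle of repose. They are obtained by combining a theorem of Shih and Tan with a retraction onto the fixed points of the constraint map that lie above $w$.

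## 1

Let $X$ be a subset of a real locally convex Hausdorff space $E$ with dual $E'$. For $S:X\to2^X$ and $T:X\to E'$, the quasi-variational inequality (QVI) asks for $\hat y\in S(\hat y)$ with $\langle T\hat y,\hat y-x\rangle\le0$ for all $x\in S(\hat y)$. Most existence theorems require $S$ to be lower as well as upper semicontinuous. Shih and Tan [19, Theorem 1] replaced lower semicontinuity by a joint condition on $S$ and $T$. We shall use the single-valued case of their result.

**Theorem A.** *Let $X\subset E$ be nonempty, compact and convex. Let $S:X\to2^X$ be upper semicontinuous with nonempty closed convex values, and let $T:X\to E'$ be monotone and weak\*-continuous on line segments. If*
$$\Sigma:=\Big\{y\in X:\ \sup_{x\in S(y)}\langle Tx,y-x\rangle>0\Big\}$$
*is open in $X$, then the QVI has a solution.*

A well-known QVI without lower semicontinuity is Prigozhin's model [15, 16] of material poured at a rate $f\ge0$ onto a rigid surface $w$, with $w=0$ on $\partial\Omega$. Given $k\ge0$, the tangent of the angle of repose, put
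$$M(u):=k\ \text{ on }\{u>w\},\qquad M(u):=\max(k,|\nabla w|)\ \text{ elsewhere}.$$
Let $K(u)$ consist of the Lipschitz functions $\varphi$ that vanish on $\partial\Omega$ and satisfy $|\nabla\varphi|\le M(u)$ a.e. One seeks $u(t)\ge w$ such that
$$u\in K(u),\qquad \langle\partial_tu-f,\varphi-u\rangle\ge0\quad\text{for all }\varphi\in K(u).\tag{1}$$
For $k>0$ this describes sandpiles, and for $k=0$ it describes lakes and rivers. Lower semicontinuity fails because an arbitrarily thin layer on a steep slope lowers the bound from $|\nabla w|$ to $k$.

When $k>0$ and $|\nabla w|\le k$, problem (1) is a variational inequality, solved in [16]; see also [2]. For steeper surfaces, Rodrigues and Santos [17] and Barrett and Prigozhin [4] obtained solutions with $M$ replaced by a positive continuous function of $u$. The study of lakes and rivers in [5] also proceeds by regularization. The unregularized problem is recorded as open in [1, 12], already for $k>0$. For $k=0$ there is a second difficulty: the bound vanishes on the lakes and on the critical set of $w$.

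Our main concern is the case $k=0$. We show that solutions exist for all $w\in C^{d-1,1}$, but not for all $w\in C^{d-1,\alpha}$ with $\alpha<1$ (Corollaries 1 and 3). We also treat triangulated terrain, for every $k\ge0$, with the bound imposed along curves (Corollary 2). Theorem 4 shows that the almost everywhere form can fail there. Time derivatives will be measures, and we make no claim of uniqueness.

We now fix the formulation. Throughout, $d\ge2$, the set $\Omega\subset\mathbb R^d$ is nonempty, bounded and open, $D$ is a closed ball with $\overline\Omega\subset\operatorname{int}D$, and $\Gamma:=D\setminus\Omega$. The norm of $C(D)$ is $\|\cdot\|$, and $\vee$ denotes the pointwise maximum. The function $w:\mathbb R^d\to\mathbb R$ is locally Lipschitz, $\partial w$ is its generalized gradient [8], and
$$s(x):=\operatorname{dist}(0,\partial w(x)),\qquad m_k:=\max(k,s).$$
The function $s$ is lower semicontinuous, and $s=|\nabla w|$ if $w\in C^1$.

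A *curve* is a Lipschitz map of a compact interval into $D$. For a bounded Borel function $g\ge0$, let $\operatorname{Lip}(g)$ be the set of Lipschitz functions $\varphi$ on $D$ such that $|(\varphi\circ\gamma)'|\le g(\gamma)|\gamma'|$ a.e. for every curve $\gamma$. Equivalently, the increment of $\varphi$ along any curve is at most $\int_\gamma g$. This set is convex and closed in $C(D)$. It is stable under $\vee$ and under composition with $1$-Lipschitz maps of $\mathbb R$. If $g$ is upper semicontinuous, it consists of the Lipschitz functions with $|\nabla\varphi|\le g$ a.e.

For $y\in C(D)$ let $O(y):=\{x\in\Omega:y(x)>w(x)\}$. Let $M_k(y)$ equal $k$ on $O(y)$ and $m_k$ elsewhere, and put
$$K_k(y):=\{\varphi\in\operatorname{Lip}(M_k(y)):\ \varphi\le w\text{ on }\Gamma\}.$$
The gradient condition says that $\varphi\in\operatorname{Lip}(m_k)$ and that $\varphi$ is locally $k$-Lipschitz on $O(y)$. The inequality on $\Gamma$ allows material to leave $\Omega$ but not to enter it. We do not require $w$ to vanish on $\partial\Omega$. The set of *stable surfaces* is
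$$F_k:=\{u\in C(D):\ u\ge w,\ u=w\text{ on }\Gamma,\ u\text{ is locally $k$-Lipschitz on }O(u)\}.$$
It contains $w$.

After rescaling, the time interval is $[0,1]$. A *source* is a weak\*-measurable family $f=(f_t)$ of nonnegative measures on $\Omega$ with $\int_0^1f_t(\Omega)\,dt<\infty$. A *solution* with initial value $u_0$ is a continuous map $u:[0,1]\to C(D)$ with the following properties:

1. $u(0)=u_0$, and $w\le u(t)\in K_k(u(t))$ for all $t$.
2. There are measures $\dot u_t$ on $D$, with integrable total variation, such that for each $\zeta\in C(D)$ the function $t\mapsto\int u(t)\zeta\,dx$ is absolutely continuous with derivative $\langle\dot u_t,\zeta\rangle$.
3. For almost every $t$,
$$\langle\dot u_t-f_t,\varphi-u(t)\rangle\ge0\quad\text{for all }\varphi\in K_k(u(t)).\tag{2}$$

Suppose that $w\in C^1$ and $w=0$ on $\partial\Omega$. Then $M_k(u)$ is upper semicontinuous, so every element of $K(u)$, extended by $w$, belongs to $K_k(u)$. In this case a solution therefore solves the original problem (1).

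We shall use two hypotheses on the landscape.

**(H1)** $w\in\operatorname{Lip}(s)$.

**(H2)** For every $\varphi\in\operatorname{Lip}(s)$, the set $\varphi(\{x\in D:s(x)=0\})$ has Lebesgue measure zero.

The pair $(w,k)$ is *admissible* if (H1) holds and, in case $k=0$, (H2) holds as well.

## 2

In this section we assume (H1). We show that the constraint map becomes lower semicontinuous when restricted to $F_k$, if $(w,k)$ is admissible. We then construct, for $k>0$, a retraction onto $F_k$ that creates no new fixed points.

**Lemma 1.** (i) *A continuous function $u\ge w$ satisfies $u\in K_k(u)$ if and only if $u\in F_k$.*

(ii) *If $k_n\to k$, $u_n\in F_{k_n}$ and $u_n\to u$ in $C(D)$, then $u\in F_k$. The set $F_k$ is compact.*

(iii) *If $u\in F_k$, and $v$ is $k$-Lipschitz near a point $x$ with $v(x)>w(x)$, then $u\vee v$ is $k$-Lipschitz near $x$.*

(iv) *If $u,v\in F_k$ and $c\ge0$, then $u\vee v$ and $(u-c)\vee w$ belong to $F_k$.*

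*Proof.* (i) Necessity is clear. Let $u\in F_k$ and $L:=\sup_Dm_k$. On a segment in $D$, the function $u$ is $k$-Lipschitz before the first and after the last point where $u=w$. Its increment between those two points is that of $w$. Hence $u$ is $L$-Lipschitz. For any curve $\gamma$ we have $(u\circ\gamma)'=(w\circ\gamma)'$ a.e. outside $\gamma^{-1}(O(u))$. Thus (H1) gives $u\in K_k(u)$.

(ii) A closed ball in $O(u)$ lies in $O(u_n)$ for large $n$, which gives the first assertion. The second follows from the Arzelà–Ascoli theorem.

(iii) Either $x\in O(u)$, or $u\vee v=v$ near $x$.

(iv) This follows from (iii) and the definition. $\square$

The next lemma says that material resting on a steep slope must grow thicker downhill.

**Lemma 2.** *Let $a\in\overline\Omega$ and $0<\sigma<s(a)$. There exist a unit vector $e$ and $\rho>0$, with $B(a,2\rho)\subset D$, such that for $x\in B(a,\rho)$ and $0\le t\le\rho$:*

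(i) $w(x+te)\le w(x)-\sigma t$;

(ii) *if $k<\sigma$, $u\in F_k$ and $x\in\overline{O(u)}$, then $(u-w)(x+te)\ge(\sigma-k)t$.*

*Proof.* Let $\xi_0$ be the element of least norm in $\partial w(a)$ and put $e:=-\xi_0/|\xi_0|$. Then $\xi\cdot e\le-s(a)$ for all $\xi\in\partial w(a)$. The upper semicontinuity of $\partial w$ and the mean value theorem of [8] give (i).

For (ii) we may assume, by continuity, that $x\in O(u)$. As long as $[x,x+te)\subset O(u)$, we have
$$(u-w)(x+te)\ge(u-w)(x)+(\sigma-k)t>0.$$
Since $u=w$ on $\Gamma$, the point $x+te$ also lies in $O(u)$. So the segment never leaves $O(u)$. $\square$

For $u\in F_k$, let $N_k(u)$ equal $k$ on the closure $\overline{O(u)}$ and $m_k$ elsewhere. Thus $N_k(u)\le M_k(u)$.

**Lemma 3.** *Let $u\in F_k$.*

(i) $\operatorname{Lip}(M_k(u))=\operatorname{Lip}(N_k(u))$.

(ii) *If $k_n\to k$, $u_n\in F_{k_n}$, $u_n\to u$ and $x_n\to x$ in $D$, then*
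$$\liminf N_{k_n}(u_n)(x_n)\ge N_k(u)(x).$$
*In particular, $N_k(u)$ is lower semicontinuous.*

*Proof.* (i) The two bounds differ only on $\overline{O(u)}\cap\{s>k\}$. This set is covered by countably many balls $B(a,\rho)$ furnished by Lemma 2 with $\sigma>k$. It suffices to consider $\varphi\in\operatorname{Lip}(M_k(u))$ and a curve $\gamma$ in one such ball.

Put $I:=\gamma^{-1}(\overline{O(u)})$. For $0<t\le\rho$, the translated curve $\gamma_t:=\gamma+te$ maps $I$ into $O(u)$. Hence $|(\varphi\circ\gamma_t)'|\le k|\gamma'|$ a.e. on $I$. As $t\to0$, these derivatives converge weak\* in $L^\infty$ to $(\varphi\circ\gamma)'$, which therefore obeys the same bound on $I$.

(ii) We may suppose that $x\notin\overline{O(u)}$ and $s(x)>k$. Assume that $x_n\in\overline{O(u_n)}$ for infinitely many $n$. Then $x\in\overline\Omega$. Lemma 2 at $a=x$, with $k<\sigma<s(x)$, gives in the limit
$$(u-w)(x+te)\ge(\sigma-k)t\qquad(0\le t\le\rho).$$
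This contradicts $x\notin\overline{O(u)}$. Hence $N_{k_n}(u_n)(x_n)\ge s(x_n)$ for large $n$, and the lower semicontinuity of $s$ finishes the proof. $\square$

**Lemma 4.** *Let $g$ be bounded, positive and lower semicontinuous on $D$. Every $\varphi\in\operatorname{Lip}(g)$ is a uniform limit of functions $\varphi_j\in\operatorname{Lip}(g_j)$, where each $g_j$ is continuous and $0<g_j\le g$.*

*Proof.* Choose continuous $g_j\uparrow g$ with $g_j\ge\min g>0$, and set
$$\varphi_j(x):=\inf\Big\{\varphi(\gamma(0))+\int_\gamma g_j:\ \gamma:[0,1]\to D\text{ a curve},\ \gamma(1)=x\Big\}.$$
Then $\varphi_j\in\operatorname{Lip}(g_j)$ and $\varphi_j\le\varphi_{j+1}\le\varphi$.

Fix $x$ and take curves of constant speed that attain these infima within $1/j$. Their lengths are bounded, so a subsequence converges uniformly to a curve $\gamma$. By lower semicontinuity of weighted length,
$$\lim_j\varphi_j(x)\ge\varphi(\gamma(0))+\int_\gamma g_i\quad\text{for every }i.$$
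Letting $i\to\infty$ gives $\lim_j\varphi_j(x)\ge\varphi(x)$. Dini's theorem now applies. $\square$

This approximation is a standard device in the theory of upper gradients; compare Cheeger [7].

For $u\in F_k$, let $R_k(u)$ be the set of functions $\psi$ with the following property: there is $\varepsilon>0$ such that $\psi\in K_{k'}(u')$ whenever $k'\ge0$, $u'\in F_{k'}$ and $|k'-k|+\|u'-u\|<\varepsilon$. It is a convex subset of $K_k(u)$.

**Lemma 5.** *If $(w,k)$ is admissible and $u\in F_k$, then $R_k(u)$ is uniformly dense in $K_k(u)$.*

*Proof.* Let $\varphi\in K_k(u)$ and $N:=N_k(u)$. By Lemma 3, $\varphi\in\operatorname{Lip}(N)$ and $Z:=\{N=0\}$ is compact.

**Step 1.** *The set $\varphi(Z)$ is null.*

If $k>0$, then $Z$ is empty. Let $k=0$. In view of (H2), only $Y:=\overline{O(u)}\cap\{s>0\}$ has to be considered. Let $a\in Y$, and take $e$ and $\rho$ from Lemma 2. For $x\in Y$ near $a$, the segment $(x,x+\rho e]$ lies in $O(u)$, where $\varphi$ is locally constant. Therefore
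$$\varphi(x)=\varphi(x+\rho e)=\varphi(a+\rho e).$$
So $\varphi$ is locally constant on $Y$, and $\varphi(Y)$ is countable.

**Step 2.** *Construction of the approximation.*

Let $\varepsilon>0$, and choose an open set $W\supset\varphi(Z)$ of measure less than $\varepsilon$. The function $H(\tau):=\int_0^\tau\mathbf 1_{\mathbb R\setminus W}$ is $1$-Lipschitz, locally constant on $W$, and within $\varepsilon$ of the identity.

The compact sets $Z_\kappa:=\{N\le\kappa\}$ decrease to $Z$ as $\kappa\downarrow0$. Fix $\kappa>0$ with $\varphi(Z_\kappa)\subset W$. Lemma 4 gives a continuous $g_1$ with $0<g_1\le\max(N,\kappa)$, and $\varphi_1\in\operatorname{Lip}(g_1)$, such that $\|\varphi_1-\varphi\|<\varepsilon$ and $\varphi_1(Z_\kappa)\subset W$. The compact set $C:=\{\varphi_1\notin W\}$ misses $Z_\kappa$. For $0<\theta<1$ put
$$g:=\theta g_1\mathbf 1_C,\qquad\psi:=\theta H\circ\varphi_1-\|\theta H\circ\varphi_1-\varphi\|.$$
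Then $\psi\in\operatorname{Lip}(g)$, $\psi\le\varphi$, and $g<N$ on $C$. Moreover $\|\psi-\varphi\|<5\varepsilon$ if $\theta$ is close to $1$.

**Step 3.** $\psi\in R_k(u)$.

Otherwise there are $k_n\to k$, $u_n\in F_{k_n}$ with $u_n\to u$, and points $x_n$ with $g(x_n)>N_{k_n}(u_n)(x_n)$. These points lie in $C$, so we may assume that $x_n\to x\in C$. Since $g$ is continuous on $C$, Lemma 3(ii) gives $g(x)\ge N(x)$, a contradiction. $\square$

For $y\in C(D)$, the set $\{u\in F_k:u\le y\vee w\}$ is nonempty, compact and stable under $\vee$. An element of maximal integral is therefore its greatest element. We denote it by $r(y)$.

**Lemma 6.** *Let $k>0$.*

(i) $\|r(y)-r(y')\|\le\|y-y'\|$ *for all $y,y'\in C(D)$.*

(ii) *If $y\in K_k(r(y))$, then $r(y)=y\vee w$, and hence $K_k(r(y))=K_k(y)$.*

*Proof.* (i) Put $c:=\|y-y'\|$. The function $(r(y)-c)\vee w$ belongs to $F_k$ and lies below $y'\vee w$. Thus $r(y)-c\le r(y')$, and we may interchange $y$ and $y'$.

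(ii) Put $v:=r(y)$, $N:=N_k(v)$ and $h:=y\vee w$. Since $w\le v\le h$, we have $h=y\vee v\in K_k(v)$. Suppose that $c:=\max(h-v)>0$.

By Lemmas 3 and 4, followed by multiplication by a constant slightly less than $1$, there are a continuous $g$ with $0<g<N$ and $\psi\in\operatorname{Lip}(g)$ with $\|\psi-h\|<c/3$. Let $\psi-v$ attain its maximum at $a$. Then $(h-v)(a)>c/3$, so $a\in\Omega$. Choose $\lambda$ with $g(a)<\lambda<N(a)$, and a ball $B=B(a,\rho)\subset\Omega$ on which $g\le\lambda$ and $h-v\ge c/3$. On $B$,
$$v(x)\ge v(a)+\psi(x)-\psi(a)\ge v(a)-\lambda|x-a|.\tag{3}$$

If $N(a)>k$, then $v=w$ near $a$ and $\lambda<s(a)$. In that case (3) contradicts Lemma 2(i). Hence $N(a)=k>\lambda$. Put
$$\eta:=\min\{c/3,\ (k-\lambda)\rho/2\},\qquad q(x):=v(a)+\eta-k|x-a|.$$
By (3), $q\le v+\eta\le h$ on $B$, and $q\le v$ on $B\setminus B(a,\rho/2)$. Define $v'$ to be $v\vee q$ on $B$ and $v$ elsewhere. Then $v'\in F_k$ by Lemma 1(iii). Also $v'\le h$ and $v'(a)>v(a)$, which contradicts the definition of $r(y)$. $\square$

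## 3

We first solve the stationary problem.

**Theorem 1.** *Let $(w,k)$ be admissible, $d<p<\infty$ and $b\le\min_Dw$. Let $T:W^{1,p}(D)\to W^{1,p}(D)'$ be monotone and continuous from the norm topology to the weak topology. Then there is a function $\hat y\ge b$ such that*

(i) $\hat y\in K_k(\hat y)$ *and*

(ii) $\langle T\hat y,\hat y-\varphi\rangle\le0$ *for all $\varphi\in K_k(\hat y)$ with $\varphi\ge b$.*

*Proof.* Let $E$ be $W^{1,p}(D)$ with its weak topology, and put
$$X:=\{\varphi\in\operatorname{Lip}(m_k):\ \varphi\ge b,\ \varphi\le w\text{ on }\Gamma\},\qquad S(y):=K_k(y)\cap X.$$
The set $X$ is convex and compact in $E$, and on it the weak and uniform topologies agree. Each $S(y)$ is closed and convex and contains the constant $b$. As in Lemma 1(ii), $S$ has a closed graph, so it is upper semicontinuous.

**Step 1.** *Let $v\in F_k$ and $y\in X$. If $\langle T\varphi,y-\varphi\rangle>0$ for some $\varphi\in S(v)$, then the same holds for some $\varphi\in R_k(v)\cap X$.*

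If $\psi\in R_k(v)$, then $\psi\vee b\in R_k(v)\cap X$. By Lemma 5, the convex set $R_k(v)\cap X$ is thus weakly dense in $S(v)$. By Mazur's theorem it is norm dense. It remains to note that $\varphi\mapsto\langle T\varphi,y-\varphi\rangle$ is norm continuous.

**Step 2.** *The case $k>0$.*

By Lemma 6(i), the map $S\circ r:X\to2^X$ is upper semicontinuous. Let $y$ belong to the set $\Sigma$ of Theorem A formed with $S\circ r$. Step 1 gives $\varphi\in R_k(r(y))\cap X$ with $\langle T\varphi,y-\varphi\rangle>0$. For all $y'\in X$ near $y$ we then have
$$\varphi\in S(r(y'))\quad\text{and}\quad\langle T\varphi,y'-\varphi\rangle>0.$$
So $\Sigma$ is open, and Theorem A gives a solution $\hat y$ of the QVI for $S\circ r$. By Lemma 6(ii), $S(r(\hat y))=S(\hat y)$. This proves (i) and (ii), and also shows that $\hat y\vee w\in F_k$.

**Step 3.** *The case $k=0$.*

Let $y_n$ be the solution found in Step 2 for the value $1/n$. A subsequence converges uniformly and weakly to some $\hat y$. This function belongs to $X$ and is locally constant on $O(\hat y)$. By Lemma 1(ii), $v:=\hat y\vee w\in F_0$. Thus $\hat y\in S(\hat y)=S(v)$.

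If $\varphi\in R_0(v)\cap X$, then $\varphi\in K_{1/n}(y_n\vee w)=K_{1/n}(y_n)$ for large $n$. By monotonicity,
$$\langle T\varphi,y_n-\varphi\rangle\le\langle Ty_n,y_n-\varphi\rangle\le0.$$
Passing to the limit and using Step 1, we get $\langle T\varphi,\hat y-\varphi\rangle\le0$ for all $\varphi\in S(\hat y)$. Replace $\varphi$ by $\hat y+\lambda(\varphi-\hat y)$, divide by $\lambda$, and let $\lambda\downarrow0$ to obtain (ii). $\square$

The last passage is Minty's device, as in the proof of [19, Theorem 1]. We now turn to the evolution problem.

**Theorem 2.** *Let $(w,k)$ be admissible, $u_0\in F_k$, and let $f$ be a source. Then there is a solution $u$ with initial value $u_0$ such that*

(i) *$u$ is nondecreasing in time and*

(ii) *$\dot u_t(D)\le f_t(\Omega)$ for almost every $t$.*

*Proof.* **Step 1.** *Discretization.*

Fix $n$ and $p\in(d,\infty)$. Put $f^i:=\int_{(i-1)/n}^{i/n}f_t\,dt$ and $u^0:=u_0$. Given $u^{i-1}\in F_k$, let $u^i$ be furnished by Theorem 1 with
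$$b:=\min_Dw-1,\qquad Ty:=(y-u^{i-1})\,dx-f^i.$$
By Lemma 1(iii), $u^i\vee u^{i-1}$ is an allowed test function. With $\zeta:=(u^{i-1}-u^i)^+$ it gives
$$\int\zeta^2dx+\langle f^i,\zeta\rangle\le0.$$
Hence $u^i\ge u^{i-1}\ge w$, and $u^i\in F_k$ by Lemma 1(i).

Since $u^i\ge b+1$, for every $\varphi\in K_k(u^i)$ we have $u^i+\lambda(\varphi-u^i)\ge b$ when $\lambda>0$ is small. Therefore
$$\langle(u^i-u^{i-1})\,dx-f^i,\ \varphi-u^i\rangle\ge0\quad\text{for all }\varphi\in K_k(u^i).\tag{4}$$
The choice $\varphi=u^i-1$ yields
$$\int(u^i-u^{i-1})\,dx\le f^i(\Omega).\tag{5}$$

**Step 2.** *Compactness.*

Put $u_n(t):=u^{\lceil nt\rceil}$. For $t<t'$, inequality (5) bounds the $L^1$ distance between $u_n(t)$ and $u_n(t')$ by the integral of $f_\tau(\Omega)$ over $[t,t'+1/n]\cap[0,1]$. On the compact set $F_k$, the $L^1$ metric and the uniform metric are uniformly equivalent. By the Arzelà–Ascoli argument, a subsequence of $(u_n)$ converges uniformly to a continuous nondecreasing map $u:[0,1]\to F_k$ with $u(0)=u_0$ and
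$$\int(u(t')-u(t))\,dx\le\int_t^{t'}f_\tau(\Omega)\,d\tau.$$
Since $C(D)$ is separable, for almost every $t$ we have weak\* limits
$$\frac{u(t+\delta)-u(t)}\delta\,dx\to\dot u_t,\qquad\frac1\delta\int_t^{t+\delta}f_\tau\,d\tau\to f_t\qquad(\delta\downarrow0).\tag{6}$$
Here $\dot u_t\ge0$ and $\dot u_t(D)\le f_t(\Omega)$. Only (2) remains to be proved.

**Step 3.** *Inequality (2) holds at every $t<1$ satisfying (6).*

Let $\psi\in R_k(u(t))$ and $\varepsilon>0$. For small $\delta$, large $n$ and all $\tau\in[t,t+\delta]$, we have $\psi\in K_k(u_n(\tau))$ and $\|u_n(\tau)-u(t)\|\le\varepsilon$. For $\lceil nt\rceil<i\le\lceil n(t+\delta)\rceil$, inequalities (4) and (5) then give
$$\langle(u^i-u^{i-1})\,dx-f^i,\ \psi-u(t)\rangle\ge-2\varepsilon f^i(\Omega).$$
Sum over $i$, let $n\to\infty$, divide by $\delta$, and let $\delta\downarrow0$. The result is
$$\langle\dot u_t-f_t,\psi-u(t)\rangle\ge-2\varepsilon f_t(\Omega).$$
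Now let $\varepsilon\downarrow0$ and apply Lemma 5. $\square$

To apply Theorem 2 to lakes we need a version of Sard's theorem for the test functions, which are merely Lipschitz.

**Lemma 7.** *Every $w\in C^{d-1,1}_{\rm loc}(\mathbb R^d)$ satisfies* (H2).

*Proof.* **Step 1.** *Let $G$ be a vector-valued map of class $C^{q,1}_{\rm loc}$ on an open set $V\subset\mathbb R^n$, and suppose that $G$ vanishes on $A$. Then $A$ is a countable union of sets $A_i$, each contained in a $C^1$ submanifold $P_i$ of $V$, such that for every $a\in A_i$,*
$$G(x)=O(|x-a|^{q+1})\quad\text{as }x\to a\text{ in }P_i.$$

We use induction on $n+q$. If $n=0$ or $q=0$, take $P_i=V$. Otherwise, the points of $A$ at which $\nabla G\ne0$ lie on countably many graphs of class $C^{q,1}$, namely pieces of the zero sets of components of $G$. On each graph apply the case $(n-1,q)$. At the remaining points of $A$, apply the case $(n,q-1)$ to $\nabla G$ and integrate along arcs in $P_i$.

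**Step 2.** Let $\varphi\in\operatorname{Lip}(|\nabla w|)$. Apply Step 1 to $G=\nabla w$ with $q=d-2$, both in $\operatorname{int}D$ and in charts of the sphere $\partial D$. After a further countable subdivision, each $A_i$ has constants $C,\delta>0$ such that
$$|\nabla w(x)|\le C|x-a|^{d-1},\qquad|\varphi(x)-\varphi(a)|\le C|x-a|^d$$
for $a\in A_i$ and $x\in P_i$ with $|x-a|<\delta$. The second estimate comes from integrating the first along arcs in $P_i$.

Consequently $\varphi$ maps any subset of $A_i$ of $d$-dimensional measure zero to a null set. This settles the case $\dim P_i<d$. If $\dim P_i=d$, it leaves only those $a\in A_i$ that are density points of $\overline{A_i}$. At such a point $\operatorname{dist}(x,A_i)=o(|x-a|)$. Hence $\nabla w(x)=o(|x-a|^{d-1})$ and $\varphi(x)-\varphi(a)=o(|x-a|^d)$. Covering by small cubes shows that these points also have a null image. $\square$

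The decomposition in Step 1 is due to Morse [13]. The use of density points to reach the Lipschitz endpoint follows Bates [6]. As (H1) is immediate for $w\in C^1$, we obtain the following.

**Corollary 1.** *Let $k=0$ and $w\in C^{d-1,1}_{\rm loc}(\mathbb R^d)$, or let $k>0$ and $w\in C^1(\mathbb R^d)$. Then a solution exists for every $u_0\in F_k$ and every source. If $w=0$ on $\partial\Omega$, it solves* (1).

Theorem 2 also applies to terrain with edges.

**Corollary 2.** *Let $k\ge0$ and let $w$ be locally Lipschitz and semialgebraic, for instance continuous and affine on each of finitely many polyhedra covering $\mathbb R^d$. Then a solution in the sense of* (2) *exists for every $u_0\in F_k$ and every source.*

*Proof.* By [10, Theorem 5.8], such a function obeys the following chain rule: for every curve $\gamma$ and almost every $t$, $(w\circ\gamma)'(t)=\xi\cdot\gamma'(t)$ for all $\xi\in\partial w(\gamma(t))$. This gives (H1).

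The set $\{x\in D:0\in\partial w(x)\}$ is semialgebraic, so it is a finite union of connected $C^1$ manifolds. Every $\varphi\in\operatorname{Lip}(s)$ is constant on each of them. This gives (H2). $\square$

## 4

We now show that, for $k=0$, the Hölder exponent in Corollary 1 cannot be lowered. The obstruction is a valley whose floor is a nonrectifiable arc of critical points. The floor descends, so no lake can rest on it. Yet the inequality does not allow water to run down it.

**Theorem 3.** *Let $d\ge2$, $0<\alpha<1$ and $k=0$. There is a compactly supported $w\in C^{d-1,\alpha}(\mathbb R^d)$ such that, for $\Omega:=\{w>0\}$, $u_0:=w$ and uniform rain $f_t:=dx$, no solution exists. This remains true if* (2) *is required only for test functions equal to $w$ on $\Gamma$, as in* (1).

*Proof.* Put $\beta:=d-1+\alpha$. Since $1<\beta<d$, a theorem of Assouad [3] provides a map $\gamma:[0,1]\to\mathbb R^d$ with
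$$|\gamma(t)-\gamma(t')|^\beta\asymp|t-t'|.$$
Here $\lesssim$ and $\asymp$ denote inequalities up to positive constant factors. Let $\Lambda:=\gamma([0,1])$ and $\rho(x):=\operatorname{dist}(x,\Lambda)$, and let $\gamma(t_x)$ be a point of $\Lambda$ nearest to $x$. Then $|x-\gamma(t)|\asymp\rho(x)+|t-t_x|^{1/\beta}$. With $\nu:=2d>2\beta$, it follows that on $\{0<\rho<2\}$,
$$\int_0^1|t-t_x|^i\,|x-\gamma(t)|^{-\nu-j}dt\ \asymp\ \rho^{(i+1)\beta-\nu-j}\qquad(i=0,1;\ j\ge0).\tag{7}$$
Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that is supported in $B(0,2)$ and equals $1$ near the closed unit ball.

**Step 1.** *The walls of the valley.*

Put $U_0(x):=\int_0^1|x-\gamma(t)|^{-\nu}dt$. By (7), the function $U=U_0$ satisfies
$$U\asymp\rho^{\beta-\nu},\qquad|\nabla^jU|\lesssim\rho^{\beta-\nu-j}\ \ (j\ge1),\qquad\Delta U\gtrsim\rho^{\beta-\nu-2}\tag{8}$$
on $\{0<\rho<2\}$. We perturb it so that its critical points become uniformly nondegenerate.

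Take a Whitney covering of $\{0<\rho\le1\}$ by balls $B(x_i,r_i)$ with centers in this set and $r_i=\rho(x_i)/10$. Choose it so that the doubled balls fall into finitely many families, each consisting of disjoint balls. By (8), the rescaled functions
$$U^{(i)}(z):=r_i^{\nu-\beta}U(x_i+r_iz),\qquad|z|\le2,$$
form a relatively compact set in $C^2$. For every $\varepsilon>0$ there are therefore $c>0$ and vectors $a_i$ with $|a_i|<\varepsilon$ such that
$$|\nabla U^{(i)}+a_i|+|\det\nabla^2U^{(i)}|\ge c\quad\text{on }\{|z|\le1\}\text{ for all }i.$$
Indeed, for a single $C^2$ function this follows from Sard's theorem applied to its gradient. The condition is stable under small $C^2$ perturbations, so compactness makes $c$ uniform.

For each ball of the first family, add $r_i^{\beta-\nu}\chi(z)\,a_i\cdot z$ to $U$, where $z=(x-x_i)/r_i$. Repeat with the new $U$ and the second family, and so on. At each stage choose $\varepsilon$ so small that (8) persists and the lower bounds already obtained are at most halved. After finitely many stages, $U$ satisfies (8), and $|\nabla U^{(i)}|+|\det\nabla^2U^{(i)}|$ has a positive lower bound on the unit ball, independent of $i$.

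Let $P$ be the set of critical points of $U$ in $\{0<\rho\le1\}$. The inverse function theorem and the uniform $C^3$ bounds give $\delta\in(0,1/10)$ with two properties:

- The balls $B(a,2\delta\rho(a))$, $a\in P$, are disjoint.
- At points of $\{0<\rho<1/2\}$ outside all the balls $B(a,\delta\rho(a))$, we have $|\nabla U|\gtrsim\rho^{\beta-\nu-1}$.

Put $\psi:=U^{-\beta/(\nu-\beta)}$ off $\Lambda$ and $\psi:=0$ on $\Lambda$. Then $\psi\asymp\rho^\beta$ and $|\nabla^j\psi|\lesssim\rho^{\beta-j}$. At the points just described, $|\nabla\psi|\gtrsim\rho^{\beta-1}$. Since $\Delta U>0$, we also have $\Delta\psi<0$ on $P$.

**Step 2.** *The floor of the valley.*

Define
$$h_0(x):=\frac1{U_0(x)}\int_0^1t\,|x-\gamma(t)|^{-\nu}dt\quad(x\notin\Lambda),\qquad h_0(\gamma(t)):=t.$$
Subtracting the constant $t_x$ and using (7), we find $|h_0(x)-t_x|\lesssim\rho^\beta$ and $|\nabla^jh_0|\lesssim\rho^{\beta-j}$ for $j\ge1$. The function
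$$h(x):=h_0(x)+\sum_{a\in P}\chi\Big(\frac{x-a}{\delta\rho(a)}\Big)\big(h_0(a)-h_0(x)\big)$$
satisfies the same estimates and takes values in $[0,1]$. It is constant on each ball $B(a,\delta\rho(a))$, $a\in P$.

For $a\in\Lambda$ we have $|h(x)-h(a)|+\psi(x)\lesssim|x-a|^\beta$. Together with the derivative estimates, this shows that $h$ and $\psi$ are of class $C^{d-1}$ on $\{\rho<1/2\}$, with derivatives of orders $1,\dots,d-1$ vanishing on $\Lambda$. Their derivatives of order $d-1$ are $O(\rho^\alpha)$ and have gradients $O(\rho^{\alpha-1})$, so they are locally $\alpha$-Hölder. Finally, for some constant $C$,
$$|\nabla h|\le C|\nabla\psi|\quad\text{on }\{\rho<1/2\}.\tag{9}$$

**Step 3.** *The landscape.*

Choose $A\ge3C$ such that $A\psi\ge2$ on $\{\rho=1/4\}$. Using a smooth cutoff, take $w\in C^{d-1,\alpha}(\mathbb R^d)$, supported in $\{\rho<1/2\}$, with
$$w=h+A\psi-\tfrac14\quad\text{on }\{\rho\le1/4\}.$$
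By (9), $|\nabla w|\ge2C|\nabla\psi|\ge2|\nabla h|$ on $\{\rho<1/4\}$.

A critical point of $w$ in $\{0<\rho<1/4\}$ therefore belongs to $P$, and there $\Delta w=A\Delta\psi<0$. On $\Lambda$ we have $w(\gamma(t))=t-1/4$. Thus the only possible local minimum of $w$ in $\{\rho<1/4\}$ is $\gamma(0)$, and $\gamma(0)\notin\Omega$.

Let
$$V:=\{x:\ \rho(x)<1/4,\ A\psi(x)<h(x)-1/2\}.$$
This open set contains $\gamma(1)$, and its closure lies in $\{\rho<1/4\}$. We have $1/4<w<5/4$ on $V$, so $V\subset\Omega$. On $\{\rho=1/4\}$ we have $w\ge7/4$.

**Step 4.** *Every $u\in F_0$ equals $w$ on $V$.*

Suppose that $u(x)>w(x)$ for some $x\in V$. Choose $\ell$ with $w(x)<\ell<\min\{u(x),7/4\}$, and let $Q$ be the component of $\{w<\ell\}$ containing $x$. Then $\overline Q\subset\{\rho<1/4\}$.

The set of points of $Q\cap D$ at which $u=u(x)$ is closed in $Q$. It is also open, since it lies in $O(u)$, where $u$ is locally constant. Hence $Q\subset O(u)\subset\Omega$. But $w=\ell$ on $\partial Q$, so $w$ has a local minimum in $Q$. This contradicts Step 3.

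**Step 5.** *There is no solution.*

Let $\zeta:=h-\frac12-A\psi$ on $V$ and $\zeta:=0$ elsewhere. This function is Lipschitz, and positive on $V$. If $u$ were a solution, then $u(t)=w$ on $V$ for all $t$, by Lemma 1(i) and Step 4. Hence $\langle\dot u_t,\zeta\rangle=0$ for almost every $t$.

The function $\varphi:=u(t)+\zeta$ equals $2h-\frac34$ on $V$, where $|\nabla\varphi|\le|\nabla w|=M_0(u(t))$. It equals $u(t)$ elsewhere. So $\varphi\in K_0(u(t))$ and $\varphi=w$ on $\Gamma$. Inequality (2) now gives $\int_V\zeta\,dx\le0$, which is false. $\square$

Functions that are not constant on a connected critical set were discovered by Whitney [20], and were studied on fractal arcs by Norton [14]. The regularized distance in Step 1 is taken from [9], and the perturbation by successive families follows Donaldson [11]. The additional features needed here are (9) and the absence of local minima.

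The same landscape shows why the degenerate bound requires care. A uniform limit of Lipschitz functions $\varphi_n$ with $|\nabla\varphi_n|\le(|\nabla w|-1/n)^+$ is constant on $\Lambda$, whereas $w$ is not. So uniform convergence of nonnegative continuous bounds need not imply Mosco convergence of the constraint sets. A statement to that effect is quoted in the proof of [18, Theorem 4], and we have not used it.

Corollary 1 and Theorem 3 together determine the threshold.

**Corollary 3.** *Let $d\ge2$, $0<\alpha\le1$ and $k=0$. A solution with $u_0=w$ exists for every $w\in C^{d-1,\alpha}_{\rm loc}(\mathbb R^d)$, every bounded open $\Omega$ and every source if and only if $\alpha=1$.*

Our last result explains why the bound in Corollary 2 is imposed along curves. A bound that holds almost everywhere does not detect that the floor of a V-shaped valley is less steep than its walls.

**Theorem 4.** *Let $d=2$ and $\kappa>k\ge0$, and put*
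$$w(x):=\kappa\min\big\{|x_2|-x_1,\ 4\big(2-\max(|x_1|,|x_2|)\big)\big\},\qquad\Omega:=\{w>0\}.$$
*For $u_0:=w$ and $f_t:=dx$, no solution exists if $K_k(u)$ is replaced by the set $K(u)$ of problem* (1), *with its elements extended by $w$.*

*Proof.* Let $a:=(-1,0)$ and $V:=B(a,1/4)\subset\Omega$. On the square $[-5/4,5/4]^2$ we have $w=\kappa(|x_2|-x_1)$. From any $x\in V$, the horizontal segment to $(|x_2|,x_2)\in\partial\Omega$ stays in this square, and $w$ decreases along it at the rate $\kappa>k$.

A solution would satisfy $u(t)\in F_k$. By the argument of Lemma 2(ii), $u(t)>w$ at $x$ would force $u(t)>w$ at the end of the segment, which is impossible. So $u(t)=w$ on $V$ for all $t$, and $M(u(t))=\sqrt2\,\kappa$ a.e. on $V$.

Put
$$q(x):=\kappa\Big(1+\frac{\sqrt2-1}8-\sqrt2\,|x-a|\Big).$$
Since $w(x)\ge\kappa(1-|x-a|)$ on $V$, we have $q\le w$ on $V\setminus B(a,1/8)$, while $q(a)>w(a)$. Let $\zeta:=(q-w)^+$ on $V$ and $\zeta:=0$ elsewhere. Then $u(t)+\zeta\in K(u(t))$, and $\langle\dot u_t,\zeta\rangle=0$ for almost every $t$. Inequality (1) gives $\int\zeta\,dx\le0$, a contradiction. $\square$
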